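# Optimal Sparse Regression with Outlying Eigenvalues via Projected Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies $k$-sparse linear regression on $n$ Gaussian features whose covariance is well conditioned apart from a few outlying eigenvalues. Best subset selection attains prediction error $O(\sigma^2k\log n/m)$ from $m$ samples, but earlier polynomial-time guarantees miss this rate even with one small outlier. The gap is closed here. With $d$ small outliers, $h$ large outliers, and condition number $\kappa$ on the rest of the spectrum, a polynomial-time estimator attains error $O(\sigma^2(\kappa k\log n+kd+h)/m)$. For bounded $\kappa$ and $O(\log n)$ outliers, this is the minimax rate. The covariance may be unknown and singular, and $O((\kappa k^2+kd)\log n+h)$ samples suffice, which matches the known conditional lower bound for bounded $\kappa$ and up to $k$ outliers. The estimator certifies the curvature of the loss outside a matrix of small trace, samples from the diagonal of that matrix to choose unpenalized features, and applies a convexity-preserving minimax concave penalty to the others. Finally, a reduction from detecting a sparse vector in a subspace shows, conditionally, that the product $kd$ cannot be replaced by $k+d$.

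## I. Introduction

Sparse linear regression is a basic model for learning with many irrelevant features. For Gaussian features, best subset selection attains prediction error $O(\sigma^2k\log n/m)$ whatever the covariance $\Sigma$ is. This rate is minimax for $k\le n^{1-\Omega(1)}$, already when $\Sigma=I$ [6]. The search over supports, however, takes time $n^{\Theta(k)}$.

The Lasso attains the same rate efficiently when $\Sigma$ is well conditioned [7]. This condition is fragile: one approximate dependency among a few features can force the Lasso to use a number of samples linear in $n$ [2], [4]. This manuscript considers covariances that are well conditioned except in a few arbitrary directions.

### A. Regression with outlying eigenvalues

Suppose that the spectrum of $\Sigma$ has condition number $\kappa$ once its $d$ smallest and $h$ largest eigenvalues are discarded. Kelner, Koehler, Meka, and Rohatgi introduced this setting and gave a polynomial-time estimator for known $\Sigma$ [2]. Each small outlier costs $k^{O(k)}$ samples in that result. Their rescaled Lasso [3] handles unknown $\Sigma$ and lowers the cost to $k^2$ per small outlier. Its error bound is at least quadratic in $k$, however large $m$ is.

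There is low-degree evidence that about $k^2$ samples are needed when $\Sigma$ is unknown, even for $d=1$ [3], [15]. That evidence concerns the sample size at which learning becomes possible. It leaves open the attainable error beyond that size.

### B. Curvature on a subspace

The minimax concave (MC) penalty [8] reduces the bias of the $\ell_1$ norm. The total cost stays convex if the concavity of the penalty is covered by the curvature of the loss [9]. The projective MC penalty [10] claims that curvature only on a subspace and leaves the remaining directions to the $\ell_1$ norm.

In their work on reinforcement learning, Suzuki and Slavakis [1] choose this subspace by cutting the spectrum at an interior eigenvalue, so that a few tiny eigenvalues no longer limit the usable curvature. This suggests the following question: *can curvature that is available only on a subspace yield the rate of best subset selection in polynomial time?*

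### C. Contributions

The question is answered positively. Table I compares the bounds with earlier ones.

1. An estimator with error $O(\sigma^2(\kappa k\log n+kd+h)/m)$ is constructed (Theorem 10). For $\kappa=O(1)$, $d=O(\log n)$, and $h=O(k\log n)$, this is the minimax rate. If all nonzero coefficients are large, the factor $\kappa\log n$ disappears.

2. For unknown $\Sigma$, the estimator needs $O((\kappa k^2+kd)\log n+h)$ samples. For bounded $\kappa$, $d=O(k)$, and $h=O(k^2)$, this matches the conditional lower bound of [3] (Corollary 15). For known $\Sigma$, the quadratic term is unnecessary.

3. An error of order $\sigma^2(kd)^{2/3-o(1)}/m$ is shown to be unavoidable in polynomial time for $\sqrt k\ll d\ll k^2$, even for known $\Sigma$ (Section V-B). This result assumes a hardness hypothesis, for which low-degree evidence is given.

**Table I.** Guarantees with logarithmic factors omitted. The polynomial in the third row has degree at least two.

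| Method | $\Sigma$ | Samples required | Error $\times\,m/\sigma^2$ |
|---|---|---|---|
| Best subset (exponential time) | unknown | $k$ | $k$ |
| Feature adaptation [2] | known | $\kappa k+k^{O(k)}d+h$ | $\kappa k+k^{O(k)}d+h$ |
| Rescaled Lasso [3] | unknown | $\kappa\,\mathrm{poly}(k)+k^2d+h$ | $\kappa\,\mathrm{poly}(k)+k^2d+h$ |
| Theorem 10 | unknown | $\kappa k^2+kd+h$ | $\kappa k+kd+h$ |
| Theorem 10 | known | $\kappa k+kd+h$ | $\kappa k+kd+h$ |

### D. Prior art on the techniques

Peeling off features of high leverage in the small eigenspace is due to [2]. A related reweighting of leverage scores appears in [14]. The peeling below is randomized and aims only at the true support, with a hitting argument in the spirit of Clarkson [13].

The curvature certificate is a dual form of the semidefinite relaxation of [12], augmented with a term of small trace. The penalty follows the smoothing constructions of [9], [11]. Oracle behavior of concave penalties under restricted curvature is well known [8], [22].

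Other work treats worst-case fixed designs [5] and random supports [23]. Here the design is random and the support is arbitrary.

### E. Structure of the manuscript

Section II fixes the model and the penalty. Section III presents the estimator and its guarantee, and Section IV gives the underlying deterministic bound. Section V treats computational limits, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\|v\|_\Sigma^2:=v^\top\Sigma v$. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|_{\rm sum}$ is the sum of the absolute entries. For an index set $S$, $v_S$ is a subvector and $\Phi_S$ is a column submatrix. The symbols $C,c$ denote positive absolute constants, and $n\ge2$. Running times are polynomial in the usual sense of convex programming. The rounding of real-valued samples is ignored.

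### A. The regression model

The data are
$$y=\Phi w^*+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_m),$$
where $\sigma>0$ and $\Phi\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,\Sigma)$ rows, independent of $\xi$. The support $T$ of $w^*$ has at most $k$ elements, where $k\ge1$. No bound on $\|w^*\|$ is assumed. An independent copy $(\Phi',y')$ is used for validation. The error of an estimate $\hat w$ is $\|\hat w-w^*\|_\Sigma^2$.

**Assumption 1.** For some $\lambda>0$ and $\kappa\ge1$, at most $d$ eigenvalues of $\Sigma$ are below $\lambda$, and at most $h$ are above $\kappa\lambda$.

The values $k,d,\lambda,\kappa,\sigma$ are given to the estimator. The features are scaled so that $\lambda=1$. Let $L$ be the span of the eigenvectors with eigenvalues below $1$, so that $\dim L\le d$.

### B. Background on Gaussian matrices

**Fact 2** ([19]). Let $g$ be a standard Gaussian vector, let $f$ be $1$-Lipschitz, and let $M$ be the mean or a median of $f(g)$. For $t\ge0$, each of the events $f(g)\ge M+t$ and $f(g)\le M-t$ has probability at most $e^{-t^2/2}$.

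**Fact 3** (Gordon [18]). Let $K$ be a nonempty subset of the unit sphere of $\mathbb R^n$, and let $Z$ be a standard Gaussian $m\times n$ matrix. With probability at least $1-e^{-t^2/2}$,
$$\inf_{u\in K}\|Zu\|\ge\sqrt{m-1}-\mathbb E\sup_{u\in K}\langle g,u\rangle-t .$$

### C. A weighted minimax concave penalty

For $\theta>0$, the MC function is $\psi(t):=|t|-t^2/(2\theta)$ if $|t|\le\theta$, and $\psi(t):=\theta/2$ otherwise. The function $\phi(t):=|t|-\psi(t)/2$ is convex and $1$-Lipschitz. It satisfies
$$\phi(t)\ge\tfrac12|t|,\qquad \partial\phi(t)\subseteq[-\tfrac34,\tfrac34]\ \text{ if }|t|\le\tfrac\theta2,\qquad \phi'(t)=\operatorname{sign}t\ \text{ if }|t|\ge\theta. \tag{1}$$

Given a matrix $A$, a vector $b$, weights $\omega_i\ge1$, and $\mu>0$, define
$$R(w):=\sum_i\omega_i|w_i|,\qquad \varphi(w):=\sum_i\omega_i\phi(w_i),\qquad H(w):=\min_u\Big[\mu\varphi(u)+\tfrac14\|A(w-u)\|^2\Big],$$
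and the cost
$$F(w):=\tfrac12\|Aw-b\|^2+\mu R(w)-H(w). \tag{2}$$
With $\mu\varphi$ in place of $H$, the penalty in (2) would be a weighted MC penalty. Since $H$ depends only on $Aw$, the concavity is confined to directions in which the loss is curved.

**Lemma 4.** The function $F$ is convex and has a minimizer, which can be computed in polynomial time.

*Proof.* Fenchel duality gives $H(w)=\max_q[\langle q,Aw\rangle-\|q\|^2-\mu\varphi^*(A^\top q/\mu)]$. Here $\varphi^*(p)=\theta\sum_i\omega_i(|p_i|/\omega_i-\frac12)_+^2$ if $|p_i|\le\omega_i$ for all $i$, and $\varphi^*(p)=+\infty$ otherwise. Hence $F(w)$ is the minimum over $q$ of
$$\tfrac14\|Aw\|^2+\|q-\tfrac12Aw\|^2-\langle b,Aw\rangle+\tfrac12\|b\|^2+\mu R(w)+\mu\varphi^*(A^\top q/\mu).$$
This expression is jointly convex, so $F$ is convex. With slack variables, its minimization is a convex quadratic program. The program is bounded below because $H\le\mu\varphi\le\mu R$. It therefore has a solution, which can be found in polynomial time [21]. ∎

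## III. Main Results

For $\delta\in(0,1/8)$, set
$$\tau:=\frac1{3200k},\qquad s:=6400(k+1)(d+1),\qquad \mu:=16\sigma\sqrt{\frac{2\kappa\log(2n/\delta)}m},\qquad \theta:=200\mu\sqrt k. \tag{3}$$
The constants are not optimized.

### A. Problem formulation

The features in a set $S$ are called *released* if they are left unpenalized. Let $\Pi_S$ project $\mathbb R^m$ onto the orthogonal complement of the columns of $\Phi_S$. Eliminating the released coefficients leaves the design and response
$$A_S:=\Pi_S\Phi_{S^c}/\sqrt m,\qquad b_S:=\Pi_Sy/\sqrt m .$$
Let $P_S$ be the orthogonal projector of $\mathbb R^{S^c}$ onto $\{u_{S^c}:u\in L\}$. Its trace is at most $d$, and every $v\in\mathbb R^n$ satisfies
$$\|v\|_\Sigma^2\ge\operatorname{dist}(v,L)^2\ge v_{S^c}^\top(I-P_S)v_{S^c}. \tag{4}$$
Thus, after any release, the population loss has unit curvature outside at most $d$ directions.

When $m\ll n$, these directions cannot be read from the spectrum of $A_S^\top A_S$, which has a large kernel. A semidefinite feasibility problem is therefore used, rather than a spectral cut as in [1].

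**Problem 5.** Given $S$, find symmetric matrices $N,E$, indexed by $S^c$, such that
$$8A_S^\top A_S\succeq I-N-E,\qquad N\succeq0,\qquad \operatorname{tr}N\le d+1,\qquad \|E\|_{\max}\le\tau .$$

**Proposition 6.** Suppose that Assumption 1 holds and $m\ge C[(\kappa k^2+kd)\log(n/\delta)+h]$. With probability at least $1-\delta$, simultaneously for all $S$ with $|S|\le s$, Problem 5 is feasible and the ellipsoid method solves it in polynomial time.

*Proof.* See Appendix A. ∎

A solution of Problem 5 defines the weights
$$\omega_i:=(1+N_{ii}/\tau)^{1/2}. \tag{5}$$
Since $|N_{ij}|+\tau\le\sqrt{N_{ii}N_{jj}}+\tau\le\tau\omega_i\omega_j$, it follows that
$$\|v\|^2\le8\|A_Sv\|^2+v^\top Nv+\tau\|v\|_1^2\le8\|A_Sv\|^2+\tau R(v)^2,\qquad\forall v. \tag{6}$$
The missing curvature is thereby charged to a weighted $\ell_1$ norm. This is useful when the weights on the true support are small.

**Remark 7.** No release can make the design well conditioned on all supports. Let $\Sigma=I-uu^\top$, where $u$ is a unit vector with $u_i\propto\epsilon^i$. Whichever features are released, the first remaining one has conditional variance at most $\epsilon^2$. The method below only needs a release that suits $T$.

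### B. Releasing features and solving the regression

If $N$ puts substantial diagonal mass on $T$, then an index sampled from that diagonal belongs to $T$ with probability $\Omega(1/(d+1))$. At most $k$ such indices can be released. This leads to the following method.

> **Algorithm 1.** Start with an empty list. Perform $\lceil\log(1/\delta)\rceil$ independent runs. Each run starts from $S=\emptyset$ and repeats the following round $s$ times.
>
> 1. If $\Sigma$ is unknown, obtain $N$ from Problem 5, and set $N:=0$ if the solver fails. If $\Sigma$ is known, set $N:=P_S$.
> 2. Let $w_{S^c}$ minimize (2) with $(A,b)=(A_S,b_S)$ and the weights (5). Let $w_S$ be a least-squares fit of $y-\Phi_{S^c}w_{S^c}$ on $\Phi_S$. Append $w$ to the list.
> 3. Draw at most one index, choosing $i\in S^c$ with probability $N_{ii}/(d+1)$, and add it to $S$.
>
> Return the member $\hat w$ of the list that minimizes $\|y'-\Phi'w\|$.

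A round is called *good* if $\sum_{i\in T\setminus S}N_{ii}\le k\tau$ after Step 1. In a good round, $\sum_{i\in T\setminus S}\omega_i^2\le2k$.

**Lemma 8.** For every fixed $\Phi$, some round is good with probability at least $1-\delta$.

*Proof.* Consider one run, and let $S_t$ be the released set after $t$ rounds. Put $Z_t:=2^{|T\setminus S_t|}$ if none of the first $t$ rounds is good, and $Z_t:=0$ otherwise. A round that is not good releases an element of $T$ with probability at least $q:=1/(3200(d+1))$. Hence $\mathbb EZ_{t+1}\le(1-q/2)\mathbb EZ_t$. The run has no good round with probability at most
$$\mathbb EZ_s\le2^ke^{-qs/2}=2^ke^{-(k+1)}\le e^{-1}.$$
Independence of the runs completes the proof. ∎

**Assumption 9.** For a sufficiently large constant $C$, one of the following holds.

(a) $\Sigma$ is unknown and $m\ge C[(\kappa k^2+kd)\log(n/\delta)+h]$.

(b) $\Sigma$ is known and $m\ge C[\kappa k\log(n/\delta)+kd+h]$.

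**Theorem 10.** Algorithm 1 runs in polynomial time. Under Assumptions 1 and 9, the following hold with probability at least $1-8\delta$.

(i) The output satisfies
$$\|\hat w-w^*\|_\Sigma^2\le C\sigma^2\,\frac{\kappa k\log(n/\delta)+kd+h}{m}.$$

(ii) If $\min_{i\in T}|w_i^*|\ge2\theta$, then
$$\|\hat w-w^*\|_\Sigma^2\le C\sigma^2\,\frac{k+kd+h+\log(1/\delta)}{m}.$$

*Proof.* See Appendix B, which uses the general result of Section IV. ∎

**Remark 11.** The bounds do not involve the sizes of the outlying eigenvalues, and $\Sigma$ may be singular. Two ideas play separate roles. Confining the curvature to a subspace drives (i), while the concave part of the penalty, suggested by [1], is needed only for (ii). The rescaled Lasso [3] also covers latent-variable models with unknown feature scales, which are not considered here.

## IV. Analysis of a General Weighted Regression Problem

This section is deterministic. Let $b=Aw^\circ+\zeta$, where $w^\circ$ is supported on a set $T$. Let $\mu>0$ be arbitrary, and let $\tau$ and $\theta$ be as in (3). The norm $R$ is applied to subvectors with the corresponding weights.

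**Assumption 12.** For some $\nu\ge0$ and all $v$:

(a) $\|v\|^2\le8\|Av\|^2+\tau R(v)^2$;

(b) $\sum_{i\in T}\omega_i^2\le2k$;

(c) $\langle\zeta,Av\rangle\le\nu\|Av\|+\frac\mu8\|v_{T^c}\|_1$.

**Theorem 13.** Suppose that Assumption 12 holds. Put $\bar\nu:=\nu$ if $|w_i^\circ|\ge2\theta$ for all $i\in T$, and $\bar\nu:=\nu+10\mu\sqrt k$ otherwise. If $w$ minimizes (2), then $\Delta:=w-w^\circ$ satisfies
$$\|A\Delta\|\le4\bar\nu,\qquad \mu\|\Delta_{T^c}\|_1\le16\bar\nu^2 .$$

*Proof.* See Appendix C. ∎

## V. Computational Limits

The lower bounds in this section are conditional on the stated hypotheses.

### A. The sample size

The following is a version of the negative-spike conjecture of [3], where low-degree evidence is given (see also [15]).

**Hypothesis 14.** Let $n=k^3$. Let $v\in\mathbb R^{n+1}$ have $k$ nonzero entries $\pm k^{-1/2}$, with uniformly random positions and signs. For every fixed $\epsilon>0$, no polynomial-time test distinguishes $k^{2-\epsilon}$ samples of $\mathcal N(0,I-(1-\frac1{2k})vv^\top)$ from samples of $\mathcal N(0,I)$ with constant advantage.

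**Corollary 15.** Let $\Sigma$ be unknown, $n=k^3$, $\kappa=O(1)$, $1\le d=O(k)$, and $h=O(k^2)$. Under Hypothesis 14, the sample complexity of attaining error $\sigma^2/2$ in polynomial time, with probability $2/3$, is $k^{2\pm o(1)}$.

*Proof.* Theorem 10 gives the upper bound. The lower bound is the reduction of [3], recalled here to check Assumption 1.

The spiked law has precision matrix $I+(2k-1)vv^\top$. Regressing a coordinate in the support of $v$ on the other coordinates gives a $k$-sparse model with $\sigma^2=k/(3k-1)\le1/2$. The covariance of the regressors has one eigenvalue below $1$, and all its other eigenvalues equal $1$.

An estimate with error $\sigma^2/2$ thus predicts this coordinate with mean squared residual at most $3/4$. Under $\mathcal N(0,I)$, every linear predictor has mean squared residual at least $1$. Trying each coordinate and checking on $O(\log n)$ fresh samples distinguishes the two laws. ∎

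### B. The interaction between $k$ and $d$

**Theorem 16.** Let $1\le d\le n/2$. Suppose that an estimator, given $\Sigma$, $\sigma$, and $m$ samples, has error at most $\sigma^2n/(40m)$ with probability at least $2/3$. Suppose that this holds for every orthogonal projector $\Sigma$ of rank $n-d$, every $k$-sparse $w^*$, and every $\sigma>0$.

Then one call to the estimator, with $\mathrm{poly}(m,n)$ further operations, gives a test on $(d+1)$-dimensional subspaces of $\mathbb R^n$ with the following properties.

(i) Every subspace containing a nonzero $k$-sparse vector is accepted with probability at least $2/3$.

(ii) A uniformly random subspace is accepted with probability at most $2e^{-cn}$.

*Proof.* See Appendix D. ∎

**Hypothesis 17.** For every fixed $\epsilon>0$, no polynomial-time test has properties (i) and (ii) when $4\max\{k,d\}\le n\le(kd)^{2/3-\epsilon}$ and $n\to\infty$.

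The projectors in Theorem 16 satisfy Assumption 1 with $\kappa=1$ and $h=0$. Under Hypothesis 17, efficient estimators therefore incur error of order $\sigma^2(kd)^{2/3-\epsilon}/m$ in this range, for every polynomial sample size. At $d=k$, the numerator is nearly $k^{4/3}$. A bound $\sigma^2(k+d)\,\mathrm{polylog}(n)/m$ is thus excluded.

The threshold in Hypothesis 17 is the one identified by Mao and Wein [16]. Planted vectors with discrete entries can be found by lattice methods [17], so their low-degree calculation is adapted here to Gaussian entries.

Let $\mathbb Q$ be the law of a standard Gaussian $n\times(d+1)$ matrix. Under $\mathbb P$, draw a uniform unit vector $u$ and replace the component of row $i$ along $u$ by $v_i$. The $v_i$ are independent, distributed as $\mathcal N(0,1/\rho)$ with probability $\rho:=k/(2n)$, and zero otherwise. The column space then contains $v$, which is nonzero and $k$-sparse with probability at least $1-2e^{-ck}$.

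**Proposition 18.** Let $1\le k,d\le n$, $D\ge1$, and $\Lambda:=8n^3D^2/(kd)^2\le1$. Every polynomial $f$ of degree at most $D$ satisfies $(\mathbb E_{\mathbb P}f)^2\le e^{\Lambda}\,\mathbb E_{\mathbb Q}f^2$.

*Proof.* See Appendix E. ∎

In the range of Hypothesis 17, $\Lambda\to0$ even for $D=(kd)^\epsilon$.

## VI. Conclusions

Sparse regression with logarithmically many outlying eigenvalues, and a well-conditioned remainder, was shown to admit the minimax prediction rate in polynomial time. For an unknown covariance with up to $k$ outliers, the required sample size matches the conditional quadratic lower bound. The method certifies curvature outside a matrix of small trace and uses the diagonal of that matrix both to release and to weight features.

Questions left open include (i) the gap between $(kd)^{2/3}$ and $kd$ for large $d$, (ii) the optimal dependence on $\kappa$, and (iii) an implementation that avoids semidefinite programming when $\Sigma$ is unknown.

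## Appendix A: Proof of Proposition 6

Let $\Sigma_0$ be obtained from $\Sigma$ by capping its eigenvalues at $\kappa$. On an enlarged probability space, write
$$\Phi=\Phi^0+\Phi^1, \tag{A.1}$$
where the summands are independent Gaussian matrices with row covariances $\Sigma_0$ and $\Sigma-\Sigma_0$. Then $\operatorname{rank}\Phi^1\le h$, and (4) also holds for $\Sigma_0$.

Fix $S$ with $|S|\le s$ and $S^c\ne\emptyset$; the case $S^c=\emptyset$ is trivial. Put $Q:=I-P_S$ and $p:=\lceil m/2\rceil\le m-s-h$.

**Step 1: removing the released features and the large outliers.** Gaussian conditioning gives $\Phi^0_{S^c}=\Phi^0_SB+X$ for a deterministic matrix $B$. Here $X$ is independent of $(\Phi_S^0,\Phi^1)$ and has independent $\mathcal N(0,\Gamma)$ rows, where
$$v^\top\Gamma v=\min\{\bar v^\top\Sigma_0\bar v:\bar v_{S^c}=v\}.$$
By (4), $Q\preceq\Gamma\preceq\kappa I$.

As a function of $(\Phi^0_S,\Phi^1)$, choose an $m\times p$ matrix $U$ with orthonormal columns that are orthogonal to the columns of both matrices. Then $UU^\top\preceq\Pi_S$. Consequently,
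$$A_S^\top A_S\succeq Y^\top Y/m,\qquad Y:=U^\top\Phi_{S^c}=U^\top X,$$
and $Y$ has $p$ independent $\mathcal N(0,\Gamma)$ rows. In distribution, $Y=ZQ+W$, where $Z$ is standard Gaussian and $W$ is independent of $Z$, with row covariance $\Gamma-Q$.

**Step 2: a bound with probability one half.** By Fact 2, all columns of $W$ have norm at most $2\sqrt{\kappa p}$, except with probability $ne^{-p/2}$. Condition on such a $W$. Dropping $W^\top W$ gives
$$Y^\top Y\succeq pQ+\Xi,\qquad \Xi:=(QZ^\top ZQ-pQ)+W^\top ZQ+QZ^\top W .$$
Each entry of the first term of $\Xi$ is a sum of $p$ independent centered products of two Gaussians of variance at most $1$. Each entry of $W^\top ZQ$ is Gaussian with variance at most $4\kappa p$. Bernstein's inequality and a union bound show that, with probability at least $1/2$,
$$\|\Xi\|_{\max}\le C\sqrt{\kappa p\log n}\le p\tau/8. \tag{A.2}$$
The last inequality uses the lower bound on $m$. Define
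$$\mathcal V:=\{V\succeq0:\langle Q,V\rangle=1,\ \|V\|_{\rm sum}\le2/\tau\},\qquad f(Z):=\inf_{V\in\mathcal V}\|(ZQ+W)V^{1/2}\|_F .$$
If $\mathcal V$ is empty, (A.3) below is immediate. Otherwise, (A.2) gives $f(Z)^2\ge3p/4$, and in particular $f(Z)\ge\frac34\sqrt p$.

**Step 3: amplification.** The function $f$ is $1$-Lipschitz, because $\|QV^{1/2}\|_F=1$ on $\mathcal V$. By Step 2 it has a median of at least $\frac34\sqrt p$. Fact 2 gives $f(Z)\ge\frac12\sqrt p$, except with probability $e^{-p/32}$. On this event, $8\langle A_S^\top A_S,V\rangle\ge2p/m\ge1$ for all $V\in\mathcal V$. Therefore,
$$8\langle A_S^\top A_S,V\rangle+\tfrac\tau2\|V\|_{\rm sum}\ge\langle Q,V\rangle,\qquad\forall V\succeq0. \tag{A.3}$$
Indeed, either the second term alone is at least $\langle Q,V\rangle$, or $V/\langle Q,V\rangle\in\mathcal V$.

The failure probability for one set $S$ is at most $(n+1)e^{-m/64}$. There are at most $(n+1)^s$ sets, so (A.3) holds for all of them with probability at least $1-\delta$.

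**Step 4: duality.** The second term in (A.3) is the maximum of $\langle E,V\rangle$ over symmetric $E$ with $\|E\|_{\max}\le\tau/2$. Apply the minimax theorem to this set and to $\{V\succeq0:\operatorname{tr}V=1\}$. It yields one such $E$ with $8A_S^\top A_S+E\succeq I-P_S$.

The feasible set of Problem 5 thus contains the Frobenius ball of radius $\tau/n$ around $(P_S+I/(2n),E)$. It is contained in the ball of radius $n+d+1$ around the origin. The ellipsoid method therefore finds a feasible point in polynomial time [20]. ∎

## Appendix B: Proof of Theorem 10

The following variant of the restricted eigenvalue bound of [7] is used. Put $\eta:=8\sqrt{2\kappa\log(2n)/m}$.

**Lemma B.1.** Fix $S$ with $|S|+h\le m/64$, and let $m\ge5$. With probability at least $1-e^{-m/128}$,
$$\|v\|_\Sigma\le\max\{2\|\Phi v\|/\sqrt m,\ \eta\|v_{S^c}\|_1\},\qquad\forall v\in\mathbb R^n. \tag{B.1}$$

*Proof.* Let $K:=\{\Sigma^{1/2}v:\|v\|_\Sigma=1,\ \eta\|v_{S^c}\|_1\le1\}$. The claim is immediate if $K$ is empty.

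Let $P$ project onto the span of the vectors $\Sigma^{1/2}e_i$, $i\in S$, and the eigenvectors with eigenvalues above $\kappa$. The columns of $(I-P)\Sigma^{1/2}$ have norm at most $\sqrt\kappa$, and those indexed by $S$ vanish. Hence
$$\mathbb E\sup_{u\in K}\langle g,u\rangle\le\mathbb E\|Pg\|+\eta^{-1}\mathbb E\|\Sigma^{1/2}(I-P)g\|_\infty\le\frac{\sqrt m}8+\frac{\sqrt m}8 .$$
Write $\Phi=Z\Sigma^{1/2}$ and apply Fact 3 with $t=\sqrt m/8$. This gives $\|Zu\|\ge\sqrt m/2$ on $K$, and (B.1) follows by homogeneity. ∎

*Proof of Theorem 10.* The running time follows from Lemma 4 and from running the ellipsoid method for the polynomial number of steps required in Appendix A.

By Lemma 8, a good round exists except with probability $\delta$. Let $S$, $N$, and $w$ belong to the first good round. The pair $(S,N)$ does not depend on $\xi$. Theorem 13 will be applied with
$$A=A_S,\qquad w^\circ=w^*_{S^c},\qquad \zeta=\Pi_S\xi/\sqrt m,$$
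and with support $T\setminus S$. Assumption 12(b) holds because the round is good.

**Step 1: curvature.** In case (a) of Assumption 9, Proposition 6 and (6) give Assumption 12(a). A union bound gives (B.1) for all sets of size at most $s+k$, and in particular for $S\cup T$. The total failure probability is at most $2\delta$.

In case (b), $S$ is independent of $\Phi$. Thus (B.1) holds for both $S$ and $S\cup T$, except with probability $2e^{-m/128}\le\delta$. Given $v\in\mathbb R^{S^c}$, extend it to $\bar v\in\mathbb R^n$ with $\|\Phi\bar v\|/\sqrt m=\|A_Sv\|$. By (4) and (B.1),
$$v^\top(I-P_S)v\le\|\bar v\|_\Sigma^2\le4\|A_Sv\|^2+\eta^2\|v\|_1^2 .$$
Since $\eta^2\le\tau$ and $N=P_S$, inequality (6) holds again.

**Step 2: noise.** Use (A.1), and let $\Pi'$ project onto the orthogonal complement of the columns of $\Phi_{S\cup T}$ and $\Phi^1$. Except with probability $ne^{-m/2}\le\delta$, all columns of $\Phi^0$ have norm at most $2\sqrt{\kappa m}$. Condition on everything except $\xi$. Except with probability $2\delta$,
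$$\frac{\|(I-\Pi')\xi\|}{\sqrt m}\le\nu:=\sigma\frac{\sqrt{s+k+h}+\sqrt{2\log(1/\delta)}}{\sqrt m},\qquad \frac{\|(\Phi^0)^\top\Pi'\xi\|_\infty}m\le\frac\mu8 .$$
Put $J:=(S\cup T)^c$. Since $\Pi'\Pi_S=\Pi'$, it holds that $\Pi'A_Sv=\Pi'\Phi^0_Jv_J/\sqrt m$. Splitting $\xi$ along $\Pi'$ gives
$$\langle\zeta,A_Sv\rangle=\langle\xi,A_Sv\rangle/\sqrt m\le\nu\|A_Sv\|+\tfrac\mu8\|v_J\|_1,$$
which is Assumption 12(c).

**Step 3: error of the good candidate.** Put $\Delta:=w-w^*$. The least-squares choice of $w_S$ gives
$$\Phi\Delta=\sqrt m\,A_S\Delta_{S^c}+(I-\Pi_S)\xi .$$
Moreover, $\|(I-\Pi_S)\xi\|\le\|(I-\Pi')\xi\|$. Theorem 13 therefore yields $\|\Phi\Delta\|/\sqrt m\le5\bar\nu$ and $\|\Delta_J\|_1\le16\bar\nu^2/\mu$.

By (3), $\eta/\mu\le1/(2\sigma)$, and Assumption 9 ensures $\bar\nu\le\sigma$. Applying (B.1) to $S\cup T$ gives
$$\|w-w^*\|_\Sigma\le\max\{10\bar\nu,\ 8\bar\nu^2/\sigma\}=10\bar\nu. \tag{B.2}$$

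**Step 4: validation.** Condition on the list $w^{(1)},\dots,w^{(M)}$, where $M=s\lceil\log(1/\delta)\rceil$. Put
$$r_j:=\|w^{(j)}-w^*\|_\Sigma,\qquad a_j:=\|\Phi'(w^{(j)}-w^*)\|,\qquad \beta:=\sigma\sqrt{2\log(2M/\delta)}.$$
Let $\xi'$ be the validation noise. Except with probability $2\delta$, for all $j$,
$$\tfrac12mr_j^2\le a_j^2\le2mr_j^2,\qquad |\langle\xi',\Phi'(w^{(j)}-w^*)\rangle|\le\beta a_j .$$
If $l$ is the selected index, then $a_l^2-2\beta a_l\le a_j^2+2\beta a_j$ for every $j$. Completing the squares gives $a_l\le a_j+2\beta$, so $r_l\le2r_j+3\beta/\sqrt m$. By (B.2),
$$\|\hat w-w^*\|_\Sigma\le20\bar\nu+3\beta/\sqrt m .$$
Finally, $\beta/\sqrt m\le C\nu$. Substituting the two values of $\bar\nu$ proves (i) and (ii). The failure probabilities sum to at most $8\delta$. ∎

## Appendix C: Proof of Theorem 13

Assumption 12(a) and (b), together with $\sqrt{2k\tau}=1/40$, give
$$R(v_T)\le\sqrt{2k}\,\|v\|\le4\sqrt k\,\|Av\|+\tfrac1{40}R(v).$$
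Rearranging yields
$$R(v_T)\le5\sqrt k\,\|Av\|+\tfrac1{32}R(v_{T^c}). \tag{C.1}$$

**Step 1: the inner minimizer at $w^\circ$.** Let $u$ attain the minimum that defines $H(w^\circ)$, and put $e:=u-w^\circ$. Comparison with $w^\circ$ gives $\mu\varphi(u)+\frac14\|Ae\|^2\le\mu\varphi(w^\circ)$. By (1) and the Lipschitz property of $\phi$,
$$\tfrac14\|Ae\|^2+\tfrac\mu2R(e_{T^c})\le\mu R(e_T)\le\mu\sqrt{2k}\,\|e\|. \tag{C.2}$$
Hence $R(e)\le3\sqrt{2k}\|e\|$. Assumption 12(a) gives $\|e\|\le\sqrt8\|Ae\|+\frac3{40}\|e\|$, so $\|e\|\le4\|Ae\|$. Substituting into (C.2) yields
$$\|e\|\le64\mu\sqrt{2k}\le\theta/2 .$$

Optimality of $u$ means that $p:=A^\top A(w^\circ-u)/(2\mu)$ belongs to $\partial\varphi(u)$. By (1) and the bound on $e$:

- $|p_i|\le\omega_i$ for every $i$;
- $|p_i|\le\frac34\omega_i$ for $i\notin T$;
- $p_i=\omega_i\operatorname{sign}w_i^\circ$ whenever $|w^\circ_i|\ge2\theta$.

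Let $\iota:=0$ if $|w_i^\circ|\ge2\theta$ for all $i\in T$, and $\iota:=1$ otherwise. The three properties give, coordinate by coordinate,
$$R(w)-R(w^\circ)-\langle p,\Delta\rangle\ge\tfrac14R(\Delta_{T^c})-2\iota R(\Delta_T). \tag{C.3}$$

**Step 2: the basic inequality.** Using $u$ as a candidate in the definition of $H(w)$ gives
$$H(w)\le H(w^\circ)+\mu\langle p,\Delta\rangle+\tfrac14\|A\Delta\|^2 .$$
Together with $F(w)\le F(w^\circ)$, this implies
$$\tfrac14\|A\Delta\|^2+\mu\big[R(w)-R(w^\circ)-\langle p,\Delta\rangle\big]\le\langle\zeta,A\Delta\rangle .$$
Apply (C.3), Assumption 12(c) with $\omega_i\ge1$, and then (C.1), to obtain
$$\tfrac14\|A\Delta\|^2+\tfrac\mu{16}R(\Delta_{T^c})\le(\nu+10\iota\mu\sqrt k)\|A\Delta\|=\bar\nu\|A\Delta\| .$$
The first claim follows at once. The second follows from $\bar\nu x-x^2/4\le\bar\nu^2$. ∎

## Appendix D: Proof of Theorem 16

Given a subspace $\mathcal W$, draw $z$ uniformly from its unit sphere. Put $L:=\mathcal W\cap z^\perp$ and $p:=n-d$, and let $\Sigma$ be the projector onto $L^\perp$. Independently draw $r>0$ with $pr^2\sim\chi^2_p$, and set $\beta:=rz$.

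Generate $m$ samples with features $x\sim\mathcal N(0,\Sigma)$ and responses $x^\top\beta+\mathcal N(0,\sigma^2)$, where $\sigma^2:=4m/p$. Run the estimator, and accept if $\|\Sigma\hat w-\beta\|^2\le1/5$.

(i) Let $v\in\mathcal W$ be nonzero and $k$-sparse. Then $\Sigma v=\langle v,z\rangle z$, and $\langle v,z\rangle\ne0$ almost surely. The $k$-sparse vector $w^*:=rv/\langle v,z\rangle$ satisfies $\Sigma w^*=\beta$. The samples therefore follow the regression model with coefficient vector $w^*$. With probability at least $2/3$,
$$\|\Sigma\hat w-\beta\|^2=\|\hat w-w^*\|_\Sigma^2\le\frac n{10p}\le\frac15 .$$

(ii) Let $\mathcal W$ be uniformly random. By rotation invariance, $z$ is uniform on the unit sphere of $L^\perp$, conditionally on $L$. In orthonormal coordinates on $L^\perp$, it follows that $\beta\sim\mathcal N(0,I_p/p)$. The design $X$ is an independent standard Gaussian $m\times p$ matrix. Given the input of the estimator, $\beta$ is thus Gaussian with covariance $(pI+X^\top X/\sigma^2)^{-1}$.

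Except with probability $e^{-cp}$, $\operatorname{tr}X^\top X\le2mp$. Then at least $p/2$ eigenvalues of $X^\top X$ are at most $4m$, and the corresponding posterior variances are at least $1/(2p)$. By Anderson's inequality, a ball of fixed radius has the largest Gaussian measure when it is centered at the mean. The conditional acceptance probability is therefore at most
$$\Pr\big\{\chi^2_{\lceil p/2\rceil}\le2p/5\big\}\le e^{-cp}.$$
Since $p\ge n/2$, the claim follows. ∎

## Appendix E: Proof of Proposition 18

Let $\mathsf h_j$ be the orthonormal Hermite polynomials, and put $a_j:=\mathbb E\,\mathsf h_j(v_1)$. The odd coefficients vanish, and
$$a_{2j}=\frac{(2j-1)!!}{\sqrt{(2j)!}}\Big[(1-\rho)(-1)^j+\rho(\rho^{-1}-1)^j\Big].$$
Thus $a_0=1$, $a_2=0$, and $|a_{2j}|\le\rho^{1-j}[\rho^{j-1}+(1-\rho)^j]\le\rho^{1-j}$ for $j\ge2$.

Denote the rows of the matrix by $g_i$. For fixed $u$, expand $f$ in the Hermite basis of an orthonormal frame containing $u$. Averaging over $u$ gives $\mathbb E_{\mathbb P}f=\mathbb E_{\mathbb Q}[f\ell]$, where
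$$\ell:=\mathbb E_u\sum_{\alpha\in\mathbb N^n,\ |\alpha|\le D}\ \prod_{i=1}^na_{\alpha_i}\mathsf h_{\alpha_i}(\langle g_i,u\rangle).$$
Let $u'$ be an independent copy of $u$. For a standard Gaussian $g$, the expectation of $\mathsf h_j(\langle g,u\rangle)\mathsf h_l(\langle g,u'\rangle)$ over $g$ is $\langle u,u'\rangle^j$ if $j=l$, and zero otherwise. Also, $\mathbb E\langle u,u'\rangle^{2t}\le(2t/d)^t$. Hence
$$\mathbb E_{\mathbb Q}\ell^2=\sum_{|\alpha|\le D}\mathbb E\langle u,u'\rangle^{|\alpha|}\prod_ia_{\alpha_i}^2\le\Big(1+\rho^2\sum_{j\ge2}x^j\Big)^n,\qquad x:=\frac D{d\rho^2}.$$
Since $d\le n$, it holds that $x\le\Lambda/2\le1/2$. The right-hand side is therefore at most $\exp(2n\rho^2x^2)=e^\Lambda$. The Cauchy–Schwarz inequality completes the proof. ∎
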